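# LOW-RANK TENSOR ENCODINGS OF CLUSTERING QUERIES: A CLASSIFICATION FOR EVERY QUERY SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A clustering query shows $d$ items to a worker and asks how they split into groups. Assigning a number to each possible answer turns the responses into a $d$-way tensor. For $d=3$, Vinayak, Zrnic and Hassibi gave sufficient conditions for the noiseless tensor to have a unique CP-decomposition of rank $K$, the number of clusters. We find necessary and sufficient conditions for every $d\ge3$ and $K\ge5$. More generally, for $K\ge7$ we list all encodings of border rank below $2K-2$, and determine the rank, border rank and uniqueness of each. No encoding then has rank or border rank strictly between $K+1$ and $2K-2$. For triangle queries we settle every encoding and every $K\ge2$. We also show that, for an encoding which distinguishes all answers, not knowing $K$ costs exactly one extra rank-one term.

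**Index Terms**— Crowdsourced Clustering, Tensor Rank, Border Rank, Uniqueness

## 1. INTRODUCTION

Crowd workers who cannot name the class of an item can often tell which items belong together. Their answers must be converted to numbers before a decomposition algorithm can use them, and this conversion decides whether the clusters appear as low-rank structure.

**Triangle Queries:** Vinayak and Hassibi [1] proposed comparing three items at a time, which allows five answers. Vinayak, Zrnic and Hassibi [2] stored the answers in a tensor, writing $0$ for "all different" and nonzero symbols otherwise. Their main theorem gives three conditions that together imply rank $K$ and uniqueness. It does not address necessity, other encodings, or larger queries. One of its conditions also requires knowing $K$.

**Related Work:** The closest later result we know is by Boij, Migliore, Miró-Roig and Nagel [3, Section 4]. They determine the Waring (symmetric) rank and the cactus rank of every symmetric cubic polynomial. Such a polynomial corresponds to a triangle encoding in which the three one-pair answers share a symbol. The values $K$, $K+1$ and $2K-2$ appear there, as does the idea of adding one constant term to $K$ permuted terms. In higher degree they give upper bounds for particular and generic forms. Ranks and uniqueness for elementary symmetric polynomials are studied in [4]. Carlini et al. [5, Propositions 4.4 and 4.9] find the Waring rank of the tensors we call cliques, and our upper bound for cliques is a version of their construction. The three-way cliques include the small Coppersmith–Winograd tensor [6], whose border rank is classical.

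**Our Contributions:** We impose no symmetry between the modes of the tensor or of its decompositions. Theorem 3.1 classifies the low-rank encodings for all query sizes, with thresholds independent of $d$. Theorem 3.2 covers all triangle encodings and contains the theorem of [2]. Corollary 3.3 treats unknown $K$. The main step shows that small flattenings force the coefficients of an encoding to satisfy an exchange identity, which we then solve (Lemmas 3.7 and 3.8).

## 2. TENSORS: BACKGROUND

We work over $\mathbb C$. The *rank* $\operatorname{rk}\mathbf T$ is the least number of rank-one tensors with sum $\mathbf T$. The *border rank* $\underline{\operatorname{rk}}\,\mathbf T$ is the least $r$ for which $\mathbf T$ is a limit of tensors of rank at most $r$. The decomposition is *unique* if all shortest decompositions have the same rank-one terms.

Both ranks are at least the matrix rank of any flattening. Neither increases when a linear map, or a linear functional, is applied to a mode. Injective maps preserve both ranks and uniqueness, because the mode-$j$ factors of a shortest decomposition lie in the column space of the mode-$j$ flattening.

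We use the following extension of Kruskal's theorem.

**Theorem 2.1 (Lovitz–Petrov [7, Theorem 2])** *Let $\mathbf T=\sum_{r=1}^R\mathbf x_{r1}\otimes\cdots\otimes\mathbf x_{rd}$ have nonzero terms, with $R\ge2$ and $d\ge3$. Suppose that every $S\subseteq[R]$ with $|S|\ge2$ satisfies*
$$2|S|\le1+\sum_{j=1}^d\big(\dim\operatorname{span}\{\mathbf x_{rj}:r\in S\}-1\big).$$
*Then $\operatorname{rk}\mathbf T=R$ and the decomposition is unique.*

We also need two facts due to Strassen [8]. First, suppose an $N\times N\times N$ tensor has border rank at most $N$. Then any three of its slices, meaning contractions of one fixed mode by functionals, satisfy
$$\mathbf A'\operatorname{adj}(\mathbf A)\mathbf A''=\mathbf A''\operatorname{adj}(\mathbf A)\mathbf A'.\tag{2.1}$$
Second, the $3\times3\times3$ tensors of border rank at most $4$ form a variety of dimension $26$.

## 3. MAIN RESULTS

Throughout, $n$ items are divided into $K$ nonempty clusters, and a query contains $d\ge3$ items.

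### 3.1. Encoding Schemes for Queries of Any Size

An *encoding* is a complex-valued function $f$ on the set partitions of $[d]$. The true tensor has entries $T^*_{i_1\dots i_d}=f(\pi)$, where $\pi$ groups the positions whose items share a cluster. As in [2], items may repeat.

The *core* $\mathbf B\in(\mathbb C^K)^{\otimes d}$ is the true tensor with one item per cluster. Cores are exactly the tensors invariant under simultaneous permutation of the $K$ labels. Applying the injective $n\times K$ cluster membership matrix to each mode of $\mathbf B$ gives $\mathbf T^*$. So the two tensors agree in rank, border rank and uniqueness, and we work with $\mathbf B$.

Let $\mathbf u\in\mathbb C^K$ be the all-ones vector, and let $V$ be the subspace of vectors with coordinate sum zero. Put $m=K-1$ and $\mathbf v_l=\mathbf e_l-\mathbf u/K$. Projections onto $V$ are along $\mathbf u$. We record three facts.

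- **(F1)** The $\mathbf v_l$ span $V$, and their only linear relation is $\sum_l\mathbf v_l=0$. For $\lambda\ne0$, the vectors $\mathbf v_l+\lambda\mathbf u$ form a basis of $\mathbb C^K$.
- **(F2)** $\sum_l\mathbf v_l\otimes\mathbf v_l=\sum_{k=1}^m\mathbf o_k\otimes\mathbf o_k$ for every real orthonormal basis $(\mathbf o_k)$ of $V$.
- **(F3)** For $K\ge3$ and $s\ge2$, the tensors $\mathbf v_l^{\otimes s}$ are independent, since their Gram matrix is strictly diagonally dominant.

When we write a tensor on only some of the modes, the other modes carry $\mathbf u$. Set $\mathbf U=\mathbf u^{\otimes d}$ and $\mathbf P_S=\sum_l\bigotimes_{j\in S}\mathbf v_l$ for nonempty $S\subseteq[d]$. Note that $\mathbf P_S=0$ if $|S|=1$. We single out four types of core.

1. A *product* has the form
$$\mathbf B=a\sum_{l=1}^K\bigotimes_{j\in M}(\mathbf v_l+\lambda_j\mathbf u)+\rho\,\mathbf U,\qquad M\subseteq[d],\quad |M|\ge3,\quad a\ne0.\tag{3.1}$$
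2. A *constant* is $t\mathbf U$.
3. A *star* is $\sum_{j\in H}g_j\mathbf P_{ij}+t\mathbf U$, with center $i\notin H$, $h=|H|\ge1$ leaves, and all $g_j\ne0$.
4. A *clique* is $\sum_{\{i,j\}\subseteq H}p_ip_j\mathbf P_{ij}+t\mathbf U$, summed over pairs, with $h=|H|\ge3$ and all $p_j\ne0$.

### 3.2. Classification of Low-Rank Encodings

**Theorem 3.1** *Let $d\ge3$ and $K\ge5$. The four types have the following properties.*

| Core | Rank | Border rank | Unique |
|---|---|---|---|
| product, $\rho=0$ | $K$ | $K$ | yes |
| product, $\rho\neq0$ | $K+1$ | $K+1$ | yes |
| constant | $1_{t\ne0}$ | $1_{t\ne0}$ | trivially |
| star, $h=1$ | $K-1+1_{t\ne0}$ | $K-1+1_{t\ne0}$ | no |
| star, $h\ge2$ | $h(K-1)+1_{t\ne0}$ | $K$ | no |
| clique | $(h-1)(K-1)$ | $K+1$ | no |

*Every other encoding satisfies*
$$\operatorname{rk}\mathbf T^*\ge\min\Big\{2K-2,\ \tbinom{K-1}{2}\Big\},\qquad \underline{\operatorname{rk}}\,\mathbf T^*\ge\min\Big\{2K-2,\ \tfrac{K(K-3)}2\Big\}.\tag{3.2}$$
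*In particular, $\mathbf T^*$ has rank $K$ and a unique decomposition if and only if its core is a product with $\rho=0$.*

The first bound in (3.2) equals $2K-2$ for $K\ge6$, and the second does for $K\ge7$. This value is sharp for every $d\ge4$, since $\mathbf P_{12}+\mathbf P_{34}$ is not in the table and has rank at most $2K-2$.

For triangles, let $\alpha$ encode "all similar" and $\gamma$ encode "all different". Let $\beta_1,\beta_2,\beta_3$ encode that the only similar pair is $12$, $13$, $23$, respectively. Define
$$b_i=\beta_i-\gamma,\qquad a=\alpha-\beta_1-\beta_2-\beta_3+2\gamma,\qquad s_i=b_i+\frac aK,$$
$$t=\gamma+\frac{b_1+b_2+b_3}K+\frac a{K^2},\qquad D=\gamma a^2-a(b_1b_2+b_2b_3+b_3b_1)-Kb_1b_2b_3.$$
Let $\nu$ be the number of nonzero $s_i$.

**Theorem 3.2** *For any triangle encoding, the following hold.*

1. *Let $K\ge3$ and $a=0$. The core is a constant if $\nu=0$, a star with $\nu$ leaves if $\nu=1,2$, and a clique if $\nu=3$. The corresponding row of the table applies.*
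2. *Let $K\ge4$ and $a\ne0$. Rank and border rank equal $K+1_{D\ne0}$. Uniqueness fails exactly when $K=4$ and $\nu=0$.*
3. *Let $K=3$ and $a\ne0$. If $\nu=0$, both ranks equal $2+1_{D\ne0}$ and the decomposition is unique. If $\nu\ge1$, both equal $3+1_{D\ne0}$, and uniqueness holds exactly when $D=0$ and $\nu\ge2$.*
4. *Let $K=2$. For $\nu+1_{t\ne0}=0,1,2,3,4$, the ranks are $0,1,2,3,2$ and the border ranks are $0,1,2,2,2$. Uniqueness fails exactly when $\nu+1_{t\ne0}$ is $2$ or $3$.*

Call an encoding *lossless* if distinct answers receive distinct symbols.

**Corollary 3.3** *For every $d\ge3$ there is a lossless integer encoding $f_0$ such that, for all $K\ge5$, $f_0$ has rank $K+1$ and $f_0+K$ has rank $K$, both with unique decompositions. No lossless encoding has rank at most $K$ for two different values of $K\ge5$.*

### 3.3. Proof of Theorem 3.1

Lemmas 3.4–3.6 establish the table. Lemmas 3.7 and 3.8 together give (3.2).

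**Lemma 3.4** *Let $\mathbf T=\sum_{r=0}^N\mathbf x_r\otimes\mathbf y_r\otimes\mathbf z_r$, where each of the three families spans $\mathbb C^N$. Let $\xi,\eta,\zeta\in\mathbb C^{N+1}$ be their nonzero linear relations. Suppose the three supports share at least three indices, and $\zeta$ has at least four nonzero entries. Then $\underline{\operatorname{rk}}\,\mathbf T=N+1$.*

**Proof** Let $\mathbf X,\mathbf Y$ have columns $\mathbf x_r,\mathbf y_r$. The slices in the third mode are $\mathbf X\operatorname{diag}(w)\mathbf Y^\top$ with $\zeta^\top w=0$. On this hyperplane the coordinates $w_r$ are nonzero, pairwise non-proportional linear forms. Hence $\kappa=\sum_r\xi_r\eta_r/w_r$ has a pole and is not identically zero. Fix $w$ in the hyperplane with all $w_r\ne0$ and $\kappa\ne0$. Put $\mathbf W=\operatorname{diag}(w)$ and $\mathbf A=\mathbf X\mathbf W\mathbf Y^\top$.

If $\mathbf Ay=0$, then $\mathbf W\mathbf Y^\top y=c\,\xi$ for some $c$. So $c\kappa=\eta^\top\mathbf Y^\top y=0$, whence $c=0$ and $y=0$. Thus $\mathbf A$ is invertible. Moreover,
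$$\mathbf Y^\top\mathbf A^{-1}\mathbf X=\mathbf W^{-1}-\kappa^{-1}\mathbf W^{-1}\xi\eta^\top\mathbf W^{-1}.$$
Indeed, $\eta^\top$ annihilates the right side, which therefore equals $\mathbf Y^\top\mathbf Z$ for some $\mathbf Z$. Multiplying on the left by $\mathbf X\mathbf W$ gives $\mathbf A\mathbf Z=\mathbf X$.

Write $\circ$ for the entrywise product. Whenever $\zeta^\top(w\circ\phi)=0$, the matrix $\mathbf A_\phi=\mathbf X\operatorname{diag}(w\circ\phi)\mathbf Y^\top$ is a slice. For two such vectors $\phi,\psi$, the last identity gives
$$\kappa\,(\mathbf A_\psi\mathbf A^{-1}\mathbf A_\phi-\mathbf A_\phi\mathbf A^{-1}\mathbf A_\psi)=\mathbf X(\phi\circ\xi)\big(\mathbf Y(\psi\circ\eta)\big)^\top-\mathbf X(\psi\circ\xi)\big(\mathbf Y(\phi\circ\eta)\big)^\top.$$
Since $\zeta$ has a fourth nonzero entry, we may prescribe $\phi=(1,0,0)$ and $\psi=(0,1,0)$ on three shared indices. Then $\xi,\phi\circ\xi,\psi\circ\xi$ are independent, so $\mathbf X(\phi\circ\xi)$ and $\mathbf X(\psi\circ\xi)$ are independent. The same holds for $\mathbf Y$ and $\eta$. The right side therefore has rank two, and (2.1) fails. ■

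**Lemma 3.5** *For $K\ge4$, the product (3.1) has rank and border rank $K+1_{\rho\ne0}$. Choose three modes in $M$, and let $\nu$ of them have $\lambda_j\ne0$. If $K+\nu\ge5$, the decomposition is unique.*

**Proof**

**Rank:** The upper bound is (3.1). Contract all but the three chosen modes with generic functionals, which multiplies each term by a nonzero scalar. If $\rho\ne0$, apply Lemma 3.4 with $N=K$. Up to these scalars, the relations are $\sum_l(\mathbf v_l+\lambda_j\mathbf u)-K\lambda_j\mathbf u=0$, so its hypotheses hold. If $\rho=0$, project the three modes onto $V$ and apply Lemma 3.4 with $N=K-1$.

**Uniqueness:** We check Theorem 2.1 using only the three chosen modes, since the others contribute nonnegative amounts.

- If $S$ omits one of the first $K$ terms, its factors are independent in each of the three modes. The condition is $2|S|\le3|S|-2$.
- If $S$ consists of the first $K$ terms, it is $2K\le3(K-2)+\nu+1$.
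- If $S$ consists of $K+1$ terms, it is $2K+2\le3K-2$.

All three hold. ■

**Lemma 3.6** *The rows of the table for stars and cliques hold for all $K\ge3$.*

**Proof** Discard the modes that carry only $\mathbf u$. By rescaling $V$ in each mode, assume that all $g_j$ and $p_j$ equal $1$.

**Rank of a star:** The upper bound follows from (F2). For the lower bound we use the standard substitution method [9]. We show by induction on $h\ge0$ that, for any vector $\mathbf y$ placed in the center mode,
$$\operatorname{rk}\Big(\sum_{j\in H}\mathbf P_{ij}+\mathbf y\otimes\mathbf u^{\otimes h}\Big)\ge hm+1_{\mathbf y\notin V}.$$
The case $h=0$ is clear. Otherwise take a decomposition and a leaf $j$. Projecting mode $j$ onto $V$ leaves $\mathbf P_{ij}$. So some $m$ of the mode-$j$ factors form a basis together with $\mathbf u$. Contract mode $j$ with the functional that vanishes on these factors and sends $\mathbf u$ to $1$. This removes at least $m$ terms, deletes one leaf, and changes $\mathbf y$ by an element of $V$. The induction follows. Now take $\mathbf y=t\mathbf u$.

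**Rank of a clique:** Projecting one mode onto $V$ gives a star with $h-1$ leaves and $t=0$. So the rank is at least $(h-1)m$.

For the upper bound, write $t=c_1+\dots+c_m$ with all $c_k\ne0$. Define a functional $\ell_k$ on polynomials of degree at most $h$ by $\ell_k(1)=c_k$, $\ell_k(x^2)=1$, and $\ell_k=0$ on the other monomials. By (F2),
$$\mathbf B=\sum_{k=1}^m\ell_k\big((\mathbf u+x\,\mathbf o_k)^{\otimes h}\big).$$
Put $\chi=x^2-1/c_k$ if $h=3$, and $\chi=x^{h-1}-\varepsilon^{h-1}(1-c_kx^2)$ if $h\ge4$. Then $\ell_k(\chi)=\ell_k(x\chi)=0$. Also $\chi$ has $h-1$ distinct roots; for $h\ge4$, substitute $x=\varepsilon y$ and take $\varepsilon\ne0$ small. So $\ell_k$ kills every polynomial of degree at most $h$ that vanishes at these roots. It is therefore a combination of $h-1$ evaluations, and each evaluation gives one rank-one term.

**Non-uniqueness:** In the shortest decompositions just built, every factor lies in one of the planes $\operatorname{span}\{\mathbf u,\mathbf o_k\}$, and some factor is not a multiple of $\mathbf u$. As $m\ge2$, a generic rotation of $(\mathbf o_k)$ gives a different decomposition.

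**Border rank:** A star with one leaf is a matrix. A star with $h\ge2$ has a flattening of rank $K$ at any leaf, and it is the limit as $\varepsilon\to0$ of
$$\sum_l\big(\varepsilon^{-1}\mathbf v_l+\tfrac tK\mathbf u\big)\otimes(\mathbf u+\varepsilon\mathbf v_l)^{\otimes h}.$$

A clique is the limit of $\varepsilon^{-2}\sum_l(\mathbf u+\varepsilon\mathbf v_l)^{\otimes h}+(t-K\varepsilon^{-2})\mathbf U$, so its border rank is at most $K+1$. For the lower bound, contract all but three modes with the functional that kills $V$ and sends $\mathbf u$ to $1$. In the basis $\mathbf u,\mathbf o_1,\dots,\mathbf o_m$, the slices include $\mathbf A_0=\operatorname{diag}(t,1,\dots,1)$ and $\mathbf A_k=E_{0k}+E_{k0}$, where the $E_{ij}$ are matrix units. We get $\mathbf A_1\operatorname{adj}(\mathbf A_0)\mathbf A_2=E_{12}$, while the reverse order gives $E_{21}$. So (2.1) fails. ■

**Lemma 3.7** *Let $K\ge4$. If a core has $\operatorname{rk}\mathbf B<\binom{K-1}2$ or $\underline{\operatorname{rk}}\,\mathbf B<K(K-3)/2$, then there are scalars $t,g_S$ with*
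$$\mathbf B=t\mathbf U+\sum_{|S|\ge2}g_S\mathbf P_S.\tag{3.3}$$

**Proof** As a representation of the symmetric group, $V\otimes V$ is the sum of four non-isomorphic irreducibles, indexed by $(K)$, $(K-1,1)$, $(K-2,2)$ and $(K-2,1,1)$. The first three make up $\operatorname{Sym}^2V$ [10, Exercise 4.19].

By (F3), $\mathcal L=\operatorname{span}\{\mathbf v_l\otimes\mathbf v_l\}$ is the permutation representation, so it is the sum of the first two. The third is the orthogonal complement $\mathcal N$ of $\mathcal L$ in $\operatorname{Sym}^2V$. It consists of the symmetric matrices with zero row sums and zero diagonal, and has dimension $K(K-3)/2$. The fourth is $\Lambda^2V$, of dimension $\binom{K-1}2=\dim\mathcal N+1$.

Fix two modes $i,j$. Contract the other modes of $\mathbf B$ with arbitrary functionals, project onto $V\otimes V$, and let $\mathcal W_{ij}$ be the span of the resulting matrices. This is an invariant subspace, and $\dim\mathcal W_{ij}\le\underline{\operatorname{rk}}\,\mathbf B$. It also lies in the span of $\operatorname{rk}\mathbf B$ matrices of rank at most one.

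Suppose $\mathcal W_{ij}\not\subseteq\mathcal L$. Then it contains $\mathcal N$ or $\Lambda^2V$, so $\underline{\operatorname{rk}}\,\mathbf B\ge\dim\mathcal N$. If $\operatorname{rk}\mathbf B=\dim\mathcal N$, then $\mathcal W_{ij}=\mathcal N$ is spanned by rank-one matrices. This is impossible, because a symmetric rank-one matrix has a nonzero diagonal entry. So $\operatorname{rk}\mathbf B\ge\binom{K-1}2$ as well, contrary to the hypothesis. Hence $\mathcal W_{ij}\subseteq\mathcal L$ for all pairs.

Split every mode as $\mathbb C\mathbf u\oplus V$ and write $\mathbf B=\sum_S\mathbf B_S$ with $\mathbf B_S\in V^{\otimes S}$. Each $\mathbf B_S$ is invariant, so it vanishes for $|S|=1$. We claim that $\mathbf B_S=\sum_lc_l\mathbf v_l^{\otimes|S|}$ for $|S|\ge2$.

Every two-mode slice of $\mathbf B_S$ lies in $\mathcal L$, which settles $|S|=2$. For $|S|\ge3$, it shows that $\mathbf B_S$ is a symmetric tensor of the form $\sum_l\mathbf v_l\otimes\mathbf v_l\otimes\mathbf R_l$. Contract all but any one mode of the $\mathbf R_l$ by a common choice of functionals, obtaining vectors $\mathbf r_l$. Symmetry gives
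$$\sum_l\mathbf v_l\otimes(\mathbf v_l\wedge\mathbf r_l)=0.$$
By (F1), the skew matrices $\mathbf v_l\wedge\mathbf r_l$ are all equal. If their common value were nonzero, its two-dimensional column space would contain every $\mathbf v_l$, although $\dim V\ge3$. So $\mathbf r_l\in\mathbb C\mathbf v_l$. Thus every fiber of $\mathbf R_l$, in every mode, is a multiple of $\mathbf v_l$, which proves the claim.

Finally, invariance and (F3) force the $c_l$ to be equal. ■

**Lemma 3.8** *Let $K\ge3$. A tensor (3.3) of border rank below $2K-2$ is a product, a constant, a star or a clique.*

**Proof**

**Exchange identity:** Suppose each of $M,S\subseteq[d]$ meets both a set $J$ and its complement. We claim that
$$g_M\,g_S=g_{(M\setminus J)\cup(S\cap J)}\;g_{(S\setminus J)\cup(M\cap J)}.\tag{3.4}$$
Put $I_1=M\setminus J$, $I_2=S\setminus J$, $J_1=M\cap J$ and $J_2=S\cap J$. The claim is trivial if $I_1=I_2$ or $J_1=J_2$.

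Otherwise, flatten $\mathbf B$ with the modes in $J$ as columns. The block in $V^{\otimes I_r}\otimes V^{\otimes J_s}$ is
$$g_{I_r\cup J_s}\sum_l\mathbf v_l^{\otimes I_r}\otimes\mathbf v_l^{\otimes J_s}.$$
For every nonempty $I$, some linear map sends $\mathbf v_l^{\otimes I}$ to $\mathbf v_l$ for all $l$. It is the identity if $|I|=1$, and exists by (F3) otherwise. These maps turn the four blocks into the Kronecker product of the $2\times2$ matrix $(g_{I_r\cup J_s})$ with $\sum_l\mathbf v_l\mathbf v_l^\top$. The latter has rank $K-1$. So the former is singular, which is (3.4).

If all $g_S$ vanish, $\mathbf B$ is a constant. Otherwise choose $M$ of largest size with $g_M\ne0$. We write $M+k$ and $M-i$ for adding and removing an element.

**Case $|M|\ge3$:** Suppose $g_S\ne0$ and $k\in S\setminus M$. Since $|S|\le|M|$, there is $i\in M\setminus S$. Applying (3.4) with $J=\{i,k\}$ gives $g_{M-i+k}\ne0$. Now pick $j\in M-i$ and apply (3.4) to $M$ and $M-i+k$ with $J=\{j,k\}$, which is allowed because $|M|\ge3$. We get $g_{M+k}\ne0$, contradicting maximality. So $g_S=0$ unless $S\subseteq M$.

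For $j\in M$, put $\lambda_j=g_{M-j}/g_M$. Given $S\subsetneq M$ with $|S|\ge2$, choose $i\in S$ and $j\in M\setminus S$. Applying (3.4) with $J=\{i,j\}$ gives $g_S=\lambda_jg_{S+j}$. By induction,
$$g_S=g_M\prod_{j\in M\setminus S}\lambda_j.$$
This is the expansion of (3.1) with $a=g_M$ and $\rho=t-Ka\prod_{j\in M}\lambda_j$.

**Case $|M|=2$:** For distinct $i,j,k,r$, identity (3.4) gives
$$g_{ij}g_{kr}=g_{ik}g_{jr}=g_{ir}g_{jk}.$$
Consider the graph of pairs with $g_{ij}\ne0$. Two disjoint edges force a complete graph on their endpoints. So if the graph has no triangle, its edges meet pairwise and it is a star.

If it has a triangle, say $123$, choose nonzero $p_1,p_2,p_3$ with $g_{ij}=p_ip_j$ on the triangle. For $k>3$, the identities give $g_{1k}/p_1=g_{2k}/p_2=g_{3k}/p_3$. Call this value $p_k$. For distinct $k,r>3$, the identity $g_{12}g_{kr}=g_{1k}g_{2r}$ gives $g_{kr}=p_kp_r$. Hence $\mathbf B$ is a clique on $\{j:p_j\ne0\}$. ■

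This completes the proof of Theorem 3.1.

### 3.4. Proofs of Theorem 3.2 and Corollary 3.3

**Proof of Theorem 3.2** Checking the five configurations gives
$$B_{ijk}=\gamma+b_1\delta_{ij}+b_2\delta_{ik}+b_3\delta_{jk}+a\,\delta_{ij}\delta_{jk}.$$
Substituting $\mathbf e_l=\mathbf v_l+\mathbf u/K$, we obtain
$$\mathbf B=a\mathbf P_{123}+s_1\mathbf P_{12}+s_2\mathbf P_{13}+s_3\mathbf P_{23}+t\mathbf U.\tag{3.5}$$
Part 1 now follows from Lemma 3.6. Direct expansion shows that $D=a^2t-Ks_1s_2s_3$. So for $a\ne0$, the core is the product (3.1) with
$$(\lambda_1,\lambda_2,\lambda_3)=(s_3,s_2,s_1)/a,\qquad \rho=D/a^2.$$

**Part 2:** Lemma 3.5 gives everything except the failure of uniqueness for $K=4$, $\nu=0$. In that case use the basis of $V$ given by
$$\mathbf q_1=(1,1,-1,-1),\quad\mathbf q_2=(1,-1,1,-1),\quad\mathbf q_3=(1,-1,-1,1).$$
Then $\mathbf P_{123}$ is a multiple of the symmetrization of $\mathbf q_1\otimes\mathbf q_2\otimes\mathbf q_3$. In all three modes, scale $\mathbf q_1$ by $\theta$ and $\mathbf q_2$ by $1/\theta$, fixing $\mathbf q_3$ and $\mathbf u$. This fixes $\mathbf B$, and for generic $\theta$ it changes the decomposition.

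**Part 3:** There are three cases.

Suppose $\nu=0$. With $\omega=e^{2\pi\mathrm i/3}$ and $\mathbf q=(1,\omega,\omega^2)$, we have $\mathbf P_{123}=(\mathbf q^{\otimes3}+\bar{\mathbf q}^{\otimes3})/9$ and $D=a^2t$. Since $\mathbf q,\bar{\mathbf q},\mathbf u$ are independent, flattening and Theorem 2.1 give the claims.

Suppose $\nu\ge1$ and $D=0$. By (F1) and (F3), a mode with $\lambda_j\ne0$ has flattening rank $3$. If $\nu\ge2$, the first two checks in Lemma 3.5 give uniqueness. If $\nu=1$, then $\mathbf B\in\operatorname{Sym}^2V\otimes\mathbb C^3$ after reordering modes. The squares of any three pairwise non-parallel vectors of $V$ form a basis of $\operatorname{Sym}^2V$. Each such choice gives a three-term decomposition.

Suppose $\nu\ge1$ and $D\ne0$. Lemma 3.4 gives border rank $4$, with $\zeta$ taken from a mode where $\lambda_j\ne0$. Quadruples of rank-one tensors form an irreducible variety of dimension $28$, and their sums lie in a variety of dimension $26$. So every nonempty fiber of the sum map is infinite, and uniqueness fails.

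**Part 4:** Here $\mathbf v=\mathbf v_1=-\mathbf v_2$. Omitting tensor signs, (3.5) reads
$$\mathbf B=2s_1\mathbf{vvu}+2s_2\mathbf{vuv}+2s_3\mathbf{uvv}+t\,\mathbf{uuu}.$$
With four nonzero coefficients, rescaling the basis vectors gives $\frac12(\mathbf u+\mathbf v)^{\otimes3}+\frac12(\mathbf u-\mathbf v)^{\otimes3}$. This has both ranks equal to $2$ and is unique.

With three, we may assume $t=0$, by swapping $\mathbf u$ and $\mathbf v$ in two modes if needed. Up to scaling this is the well-known W tensor, of rank $3$ and border rank $2$ [11]. Writing $\mathbf B=(\mathbf B+\varepsilon\mathbf U)-\varepsilon\mathbf U$ gives infinitely many three-term decompositions.

With two, $\mathbf B$ is a rank-two matrix tensored with a vector. The remaining cases are trivial. ■

**Proof of Corollary 3.3**

**Construction:** Put $w_j=(d+1)^{2^{j-1}}$ and
$$f_0(\pi)=\sum_{S\in\pi}\Big(\prod_{j\in S}w_j-1\Big).$$
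The residue of $f_0(\pi)$ modulo $d+1$ determines the number of blocks $|\pi|$. The base-$(d+1)$ digits of $f_0(\pi)+|\pi|$ then list the blocks. So $f_0$ is lossless. Its core is
$$\sum_{l=1}^K\bigotimes_{j=1}^d\big(\mathbf u+(w_j-1)\mathbf e_l\big)-K\,\mathbf U.$$
This is a product with $\rho=-K$, and adding $K$ to every symbol makes $\rho=0$.

**Optimality:** Suppose a lossless $f$ has rank at most $K'$ with $K'$ clusters, and let $5\le K<K'$. No mode $j$ carries only $\mathbf u$, since otherwise $\{[d]\}$ and $\{\{j\},[d]-j\}$ would share a symbol. By Theorem 3.1, the core is therefore
$$a\sum_{l=1}^{K'}\bigotimes_{j=1}^d(\mathbf e_l+\mu_j\mathbf u),\qquad a\ne0.$$
If some $\mu_j=0$, each entry depends only on the block containing $j$. Then $\{\{j\},[d]-j\}$ and $\{\{j\},\{k\},[d]-j-k\}$ share a symbol, which is excluded.

Now restrict to the first $K$ labels. The last $K'-K$ terms add up to $(K'-K)\,a\prod_j\mu_j\,\mathbf U\ne0$. So the core for $K$ clusters is a product with $\rho\ne0$, and has rank $K+1$. ■

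### 3.5. Discussion

1. The setting of [2] has $\gamma=0$ and $\alpha,\beta_i\ne0$. With $\sigma=\beta_1\beta_2+\beta_2\beta_3+\beta_3\beta_1$, its conditions are (i) $\sigma\ne0$, (ii) $a=-K\beta_1\beta_2\beta_3/\sigma$, and (iii) $\beta_i\ne-\beta_j$ for $i\neq j$. Conditions (i) and (ii) together say that $D=0$. They give $s_1=\beta_1^2(\beta_2+\beta_3)/\sigma$, and similarly for $s_2,s_3$, so they force $\nu\ge1$. Condition (iii) says that $\nu=3$. Thus for $K\ge4$, conditions (i) and (ii) are necessary and sufficient, and (iii) can be dropped.
2. For a product, the nonconstant factors of $\mathbf T^*$ are multiples of $\mathbf c_l+(\lambda_j-1/K)\mathbf 1$, where $\mathbf c_l$ is the indicator of cluster $l$. So the unique decomposition reveals the clusters whether or not $\rho=0$. Real symbols give real factors.
3. The rank-$K$ characterization in Theorem 3.1 fails for $K=d=4$. The tensor $\mathbf U+\sum_{i=1}^3\mathbf q_i^{\otimes4}$ is invariant and has a unique four-term decomposition, but it is not a product.

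## 4. EXAMPLES

These values follow from the theorems and are exact. Take $K\ge5$.

(a) **Varying $\alpha$:** Let $\beta=(1,2,3)$ and $\gamma=0$, as in one experiment of [2]. The rank is $K$ at $\alpha=6-6K/11$, is $2K-2$ at $\alpha=6$, and is $K+1$ otherwise. The choice $\alpha=4$ gives a unique decomposition of rank $K+1$ for every such $K$.

(b) **Opposite symbols:** The encoding $\beta=(1,-1,2)$, $\gamma=0$, $\alpha=2-2K$ violates (iii). It still has a unique decomposition of rank $K$.

(c) **Counting groups:** The encoding $f(\pi)=|\pi|$ has core $K\mathbf U-\sum_l(\mathbf u-\mathbf e_l)^{\otimes d}$. For every $d$, it has a unique decomposition of rank $K+1$.

(d) **Counting similar pairs:** This encoding is a clique with $h=d$. Its rank is $(d-1)(K-1)$ and its border rank is $K+1$. So a least-squares fit of the full tensor by $r$ rank-one terms has no minimizer when $K+1\le r<(d-1)(K-1)$.

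## 5. CONCLUSION AND FUTURE WORK

We characterized the encodings with a unique rank-$K$ decomposition for every query size and $K\ge5$, and listed all encodings of border rank below $2K-2$ for $K\ge7$. For triangles, the classification covers every $K\ge2$. For $d\ge4$, we have not treated $K\le4$, and we do not know whether (3.2) can be raised to $2K-2$ in the remaining cases with $K=5,6$. Our results concern the full noiseless tensor. It is natural to ask next which product encoding performs best with noisy and missing answers.
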